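# Universal variable-length coding for LQG control: polylogarithmic regret for almost every plant with no more inputs than states

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear-quadratic-Gaussian (LQG) control of an unknown plant whose state reaches the controller through variable-length binary packets. The objective is a positive definite quadratic cost plus a fixed positive price per bit. The encoder sees the state, the two ends share a dither, and the codes are either prefix-free on a countably infinite alphabet or one-to-one. We construct a policy that uses no knowledge of the dynamics or the noise covariance. Its expected regret over $N$ steps is $O(\log^7N)$ for Lebesgue-almost every stabilizable plant with no more inputs than states. Regret is measured against the exact optimum over all policies that know the plant and use the same class of codes. If there are more inputs than states, or if bits are free, then every policy fails to have regret $o(\sqrt N)$ on almost every unstable plant. The construction calls near-optimal codes for estimated models and is not claimed to be computationally efficient.

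## I. Introduction

In this work, we show that the best tradeoff between feedback bitrate and LQG cost can be learned online at a polylogarithmic total cost. The motivation is a sensor that reports to a remote controller over a digital link. The quantizer, the lossless code and the control law all depend on a model of the plant. A universal scheme must learn all three in closed loop, and must pay for the bits that carry what it learns.

### A. Literature review

For a known plant, quantization followed by entropy coding comes close to the directed information lower bound on bitrate [2]–[5]; see [6] for nonlinear plants. These results leave a gap at every time step. We know of no formula for the operational optimum, nor an explicit code that attains it.

Cuvelier, Tanaka and Heath [1] brought universal coding to this problem. They keep the plant known and the quantizer fixed, and learn a prefix-free code for its countably infinite output alphabet. An escape symbol handles large outputs. Their bitrate guarantee is stated as a conjecture. We take from [1] both the question and the escape symbol, which will play a different role here.

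With an unknown plant and unconstrained state feedback, the local minimax regret is of order $\sqrt N$ [7]; see also [8]. Polylogarithmic regret is possible with partial knowledge of the model [9], [10], singular input weights [11], or excitation from measurement noise [12]. A basic tool in this literature is the quadratic dependence of the loss on the model error, which is derived from the Riccati equation [13]. Han, Kostina and Hassibi [14] obtain regret $\tilde O(\sqrt N)$ with $\Theta(\log N)$ transmitted bits in total. In our setting, the state feedback itself must cross the link at every step.

For a known Markov source, periodically restarted zero-delay codes are nearly optimal [15]. Sending a parameter estimate and then using a code matched to it is the classical two-stage approach to universal coding [16], [17]. We use both ideas.

### B. Our contributions

Under the assumptions in the abstract, Theorem IV.2 gives regret $O(\log^7N)$ against the operational optimum, for almost every plant with no more inputs than states. No stabilizing gain or parameter bound is supplied to the policy. Theorem V.1 shows that neither the dimension condition nor the positive price can be dropped.

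The main difficulty is that near-optimal codes may be discontinuous, have long memory, and mix poorly. We show that they can nevertheless be made insensitive to model error. An escape symbol bounds the excess cost-to-go on every history. An induction over time scales turns this into a second-order sensitivity bound wherever the optimal cost can be touched from below by a paraboloid. A measure estimate then shows that almost every plant behaves in this way. Finally, we prove that near-optimal codes generically excite the plant enough to identify it.

### C. Notation

Logarithms are to base two. We write $|x|$ for the Euclidean norm, $|x|_S^2=x^{\mathrm T}Sx$, and $[x]$ for coordinatewise rounding to integers. The $L^q$ norm of a random variable is $\|\cdot\|_q$, and $x^t=(x_0,\dots,x_t)$. Positive constants $C,c$ may change from line to line. They may depend on the fixed problem data and on the plant, or ball of plants, under discussion. They never depend on a time, a horizon or the scale $L$ introduced below.

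## II. System model and problem formulation

The plant is
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_t\in\mathbb R^m,\quad u_t\in\mathbb R^p .$$
The $w_t\sim\mathcal N(0,W)$ are IID and independent of $x_0$, which has a fixed Gaussian law. The parameter $\theta=(A,B,W)$ ranges over the open set $\mathcal P\subset\mathbb R^\nu$ on which $(A,B)$ is stabilizable and $W\succ0$. Here $\nu=m^2+mp+m(m+1)/2$. Put $z_t=(x_t,u_t)$.

A *code* is an injective map from a countably infinite alphabet to $\{0,1\}^*$. We fix one of two conventions throughout:

- **Prefix-free:** no codeword is a prefix of another.
- **One-to-one:** there is no further restriction, as when the link delimits the packets.

At time $t$ both ends observe a fresh uniform dither $\delta_t$. They select a code $\mathcal C_t$ as a function of $(q^{t-1},\delta^t)$. The encoder picks a symbol $q_t$ as a function of $(x^t,\delta^t)$ and sends $\mathcal C_t(q_t)$, of length $\ell_t$. The controller picks $u_t$ as a function of $(q^t,\delta^t)$. A *policy* is any measurable choice of these rules. Private randomization is included, since either end may ignore part of the dither. We write $\mathcal F_t$ for the history $(x^t,\delta^t)$. Conditional expectations are defined on every history by integrating the transition kernels.

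The prefix-free convention contains the schemes of [1], [3], [5]. Compared with the general prefix constraint in [1], it omits only finite codebooks with Kraft sum exactly one. Lengthening one word by one bit makes such a codebook extendable to an infinite one.

Fix $Q\succ0$, $\Phi\succ0$ and a price $\lambda>0$. Define
$$c_t=|x_t|_Q^2+|u_t|_\Phi^2+\lambda\ell_t,\qquad J(\theta)=\inf\ \limsup_{N\to\infty}\frac1N\,\mathbb E_\theta\sum_{t<N}c_t ,$$
where the infimum is over all policies, including those designed for $\theta$. The regret of a policy is
$$\mathrm{Reg}_N(\theta)=\mathbb E_\theta\sum_{t<N}c_t-NJ(\theta).$$

Let $S\succ0$ be the stabilizing solution of
$$S=Q+A^{\mathrm T}SA-K^{\mathrm T}\Gamma K,\qquad \Gamma=\Phi+B^{\mathrm T}SB,\qquad K=-\Gamma^{-1}B^{\mathrm T}SA .$$
These matrices depend smoothly on the data, and $\bar A=A+BK$ is stable. Set
$$d_t=\mathrm{Tr}(SW)+|u_t-Kx_t|_\Gamma^2+\lambda\ell_t .$$
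Completing the square gives
$$c_t=d_t+|x_t|_S^2-\mathbb E\big[|x_{t+1}|_S^2\mid\mathcal F_t\big],\tag{1}$$
and the dynamics read
$$x_{t+1}=\bar Ax_t+B(u_t-Kx_t)+w_t.\tag{2}$$

Let $V_n$ be the infimum of $\mathbb E\sum_{t<n}d_t$ when $x_0\sim\mathcal N(\bar x,W)$ with $\bar x$ known. It does not depend on $\bar x$. Indeed, the *shift* that adds $\bar A^t\bar x$ to $x_t$ and $K\bar A^t\bar x$ to $u_t$ preserves both the dynamics and $d_t$.

A packet may begin with a prefix-free *header* that determines the code used for the rest of the packet. This is admissible under both conventions. An Elias code [18] sends an integer vector $k$ in $O(\log(2+|k|))$ bits.

We use headers to *restart*, by means of a known quantizer with exactly Gaussian error [19]. For each coordinate $y$ of $W^{-1/2}x_t$, draw independent variables $r\sim\chi_3$ and $\upsilon\sim\mathrm{Uniform}[-\frac12,\frac12]$ from the dither. Send $k=[y/(2r)+\upsilon]$ and reconstruct $2r(k-\upsilon)$. Given $y$ and $r$, the error is uniform on $[-r,r]$. Averaging over $r$ gives the error density
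$$\int_{|e|}^\infty\frac1{2r}\sqrt{2/\pi}\,r^2e^{-r^2/2}\,dr=\frac{\exp(-e^2/2)}{\sqrt{2\pi}} .$$
Both ends thus obtain $\bar x$ with $x_t-\bar x\sim\mathcal N(0,W)$, independent of $(\mathcal F_{t-1},x_t)$. They can start a shifted policy in the same packet. The header length has conditional $L^2$ norm $O(\log(2+|W^{-1/2}x_t|))$.

**Proposition II.1.** *For every policy, every $i\ge1$ and every history,*
$$\mathbb E\Big[\sum_{t=i}^{i+n-1}d_t\,\Big|\,\mathcal F_{i-1}\Big]\ge V_n .$$
*Moreover, $J\le C$ and $nJ-C\log(n+1)\le V_n\le nJ$, locally uniformly in $\theta$.*

*Proof.* Given $\mathcal F_{i-1}$, the state $x_i$ is Gaussian with covariance $W$. This gives the first claim, and hence $V_{n+k}\ge V_n+V_k$. Sending $[x_t]$ and applying $K[x_t]$ shows that $V_n\le Cn$ and $J\le C$. A policy of finite average cost has $\liminf_n\mathbb E|x_n|^2<\infty$. So (1) gives $J\ge\lim V_n/n=\sup V_n/n$.

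Conversely, restart every $n$ steps with a policy of cost at most $V_n+1$. By (2), $\sup_t\mathbb E|x_t|^2\le Cn$, so each header has expected length at most $C\log(n+1)$. By (1), $nJ\le V_n+C\log(n+1)$. ∎

## III. Towards universal coding: sensitivity of near-optimal codes

Let $L$ be a positive integer and $T=2^L$. We first show that escape symbols are almost free. The exchange argument below is familiar from depth bounds for Huffman trees [20].

**Lemma III.1.** *There is an absolute constant $a$ with the following property. Suppose a code has finite expected length for a random symbol $q$. Then there is a code of the same convention, with additional symbols $\mathrm{esc}_1,\mathrm{esc}_2,\dots$, in which the expected length for $q$ is larger by at most $a/T$ and $\mathrm{esc}_j$ has length at most $a(L+\log j)$.*

*Proof.* In the prefix-free case, take a code whose expected length is within $1/T$ of the infimum. It has infinitely many words, so some word is longer than $2L$. Let $b_k$ be the prefix of that word of length $k$, and let $\mu_k$ be the probability that the word for $q$ begins with $b_k$.

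For $k\le2L-2$, exchange the subtrees rooted at $b_{k+2}$ and at the sibling of $b_{k+1}$. The expected length changes by $\mu_k-\mu_{k+1}-\mu_{k+2}$, which must be at least $-1/T$. Thus $2\mu_{k+2}\le\mu_k+1/T$, and so $\mu_{2L}\le2/T$. Insert a $0$ after $b_{2L}$ in every word that begins with it. Encode $\mathrm{esc}_j$ by $b_{2L}1$ followed by an Elias word for $j$.

In the one-to-one case, list all strings by length, so that the $n$th has length $\lfloor\log n\rfloor$. It is optimal to give position $n$ to the $n$th most likely symbol, which has probability at most $1/n$. Reserve the positions $(2Tj)^3$, using odd $j$ for escapes and even $j$ for symbols of probability zero. Fill the other positions in order.

Rank $n$ moves to a position $n'\le2n$ with $n'-n\le(n')^{1/3}/(2T)$. Its length grows by at most one, and only if $n<2^k\le n'$ for some $k$. For each $k$ at most $2^{k/3}/T$ ranks are affected, each of probability at most $2^{1-k}$. The sum over $k$ is $O(1/T)$. ∎

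We now define the *guarded policy* $\pi_\vartheta$ for a model $\vartheta\in\mathcal P$, on the times $0,\dots,T-1$. All quantities in this definition are computed from $\vartheta$.

For each $n\le T$, choose an $n$-step policy of cost at most $V_n+1$. By fixing its dither we may take it to be deterministic. Apply Lemma III.1 to each of its codes, with the law of $q_t$ given $q^{t-1}$; on message histories of probability zero use any point mass. The resulting policy $\sigma_n$ has cost at most $V_n+1+\lambda a$. One escape symbol means "abort". The others list $\mathbb Z^m$ in order of increasing norm.

The guarded policy begins by restarting with $\sigma_T$. At time $t$, after any restart header, the encoder computes a number $G_t$. This is the conditional expectation, given all that the encoder knows, of $\sum_{s=t}^{T-1}d_s$ if the current $\sigma_n$ were followed to the end. Headers are not counted in $G_t$. The first applicable rule is then used.

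1. If $t\ge1$ and $|W^{-1/2}(x_t-Ax_{t-1}-Bu_{t-1})|^2>100L$, send "abort" and apply $u_t=0$. Call this time $\tau$, with $\tau=\infty$ if it never occurs.
2. If $G_t>V_{T-t}+(\lambda a+1)L$, send the escape symbol for $[x_t]$ and apply $K[x_t]$. Restart at time $t+1$ with $\sigma_{T-t-1}$.
3. Otherwise follow the current $\sigma_n$.

Call a closed ball $U\subset\mathcal P$ *small* if, in some norm $|\cdot|_*$, all the matrices $\bar A$ over $U$ contract by a common factor $\rho<1$. The interiors of countably many small balls cover $\mathcal P$. Fix one, and put $\mathcal X=\{x:|x|_*\le b\sqrt L\}$, where $b$ is any sufficiently large constant.

For the rest of this section, $L$ is large and $\pi_\vartheta$ starts from a state in $\mathcal X$. For an interval $\mathcal I=\{i,\dots,i+n-1\}\subset\{1,\dots,T-1\}$ and a number $h$, define
$$Y_{\mathcal I}(\theta,h)=\mathbb E_\theta\Big[\sum_{t\in\mathcal I}(c_t-h)\mathbf 1_{t<\tau}\,\Big|\,\mathcal F_{i-1}\Big].$$
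Here $\pi_\vartheta$ is run on the plant $\theta$. Note that $Y_{\mathcal I}=0$ on histories that have already aborted.

**Lemma III.2.** *Let $\theta,\vartheta\in U$ with $|\theta-\vartheta|\le1/L$. The following hold on every history.*

*(a) For $t<\tau$ we have $x_t\in\mathcal X$ and $|z_t|^2\le CL$. The packet without its header has length at most $CL$, and $\mathbb E[c_t\mid\mathcal F_{t-1},x_t]\le CL$. Also $\mathbb P_\theta(\tau=t+1\mid\mathcal F_t)\le T^{-20}$.*

*(b) $Y_{\mathcal I}(\theta,J(\theta))\ge-CL$.*

*(c) $|Y_{\mathcal I}(\theta,J(\vartheta))|\le CL+CL^{3/2}n|\theta-\vartheta|$.*

*Proof.* (a) Compute $d_t$ from $\vartheta$ and omit the header. Under rule 3, Proposition II.1 gives
$$d_t+V_{T-t-1}\le G_t\le V_{T-t}+CL ,$$
so $d_t\le CL$. Under rule 2, $|u_t-Kx_t|\le C$. By (2) and the test in rule 1,
$$|x_{t+1}|_*\le\rho|x_t|_*+C\sqrt L\qquad\text{when }t+1<\tau,$$
with $C$ independent of $b$. Hence the state stays in $\mathcal X$, and the bounds on inputs, lengths and costs follow.

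Under $\theta$, the normalized residual in rule 1 has mean $O(L^{-1/2})$ and covariance at most $2I$. A Gaussian tail bound gives the last claim.

We record two consequences. On a history that has not aborted,
$$\mathbb E_\theta\Big[\sum_{t\in\mathcal I}\mathbf 1_{t<\tau}\,\Big|\,\mathcal F_{i-1}\Big]\ge n(1-T^{-19}).\tag{3}$$
Also, replacing $c_t$ in $Y_{\mathcal I}$ by the $d_t$ of the plant $\theta$ changes $Y_{\mathcal I}$ by $O(L)$. This holds because (1) telescopes, $|x_{t+1}|\le C\sqrt L+|w_t|$ for $t<\tau$, and $\mathbb E\max_{t<T}|w_t|^2\le CL$.

(b) *Complete* the policy after $\tau$ by sending $[x_t]$ and applying $K[x_t]$ with the gain of $\theta$. The cost incurred from time $\tau$ on has $L^2$ norm at most $CTL$. It vanishes outside an event of probability $T^{-19}$, so its mean is $o(1)$. Now apply Proposition II.1 to the completed policy.

(c) First take $\theta=\vartheta$. Let $D_t$ be the sum of $d_s$ over $t\le s<\min(\tau,T)$, omitting any header at time $t$. We claim that a restart at time $t<\tau$ satisfies
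$$\mathbb E[D_t\mid\mathcal F_{t-1},x_t]\le V_{T-t}+1+\lambda a .$$
Assume this for all later times. An escape at time $s\ge t$ then has conditional remaining cost at most
$$\lambda aL+C\log L+V_{T-s-1}\le V_{T-s}+(\lambda a+1)L<G_s.\tag{4}$$
An abort has remaining cost $0\le G_s$. Conditioning at the first escape or abort shows that the guarded policy costs no more than $\sigma_{T-t}$. This proves the claim by backward induction.

The same comparison, started at any time where rule 3 applies, bounds the remaining cost by $G_t$. Together with (4), this gives
$$\mathbb E[D_t\mid\mathcal F_t]\le V_{T-t}+CL$$
on every history. By (3) and Proposition II.1, $Y_{\{i,\dots,T-1\}}(\vartheta,J(\vartheta))\le CL$. Subtracting the bound (b) for $\{i+n,\dots,T-1\}$ gives $Y_{\mathcal I}(\vartheta,J(\vartheta))\le CL$. The matching lower bound is (b).

For general $\theta$, change the transition laws of $x_i,x_{i+1},\dots$ from $\vartheta$ to $\theta$, one at a time and in that order. At each step the later transitions still follow $\vartheta$, so the function being integrated is bounded by $CL$. The two Gaussian laws differ by at most $C\sqrt L\,|\theta-\vartheta|$ in total variation. Summing over the $n$ steps proves (c). ∎

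Comparing (b) and (c) with $n=T-1$, and exchanging the two plants, gives
$$|J(\theta)-J(\vartheta)|\le CL/T+CL^{3/2}|\theta-\vartheta|\qquad\text{for }|\theta-\vartheta|\le1/L.\tag{5}$$
Since $L$ is arbitrary, $J$ is continuous.

These first-order bounds would only give regret near $\sqrt N$. The next lemma is the main step beyond them. It uses the fact that no policy can beat the optimum at nearby plants. This constrains the first derivative of the cost on each time scale, which in turn controls the second derivative on the next scale.

**Lemma III.3.** *Let $\vartheta\in U$ be at distance at least $1/L$ from the boundary. Let $\Lambda(\theta)=J(\vartheta)+\langle g,\theta-\vartheta\rangle$ and $0\le\eta\le L$, and suppose that*
$$J(\theta)\ge\Lambda(\theta)-L^5|\theta-\vartheta|^2-\eta\qquad\text{for all }\theta\in U.\tag{6}$$
*Then $|g|\le CL^3$. If $n=|\mathcal I|$ is a power of two, $n\eta\le L$ and $|\theta-\vartheta|\le L^{-7/4}n^{-1/2}$, then on every history*
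$$|Y_{\mathcal I}(\theta,\Lambda(\theta))|\le CL+CL^3\sqrt n\,|\theta-\vartheta|.\tag{7}$$

*Proof.* Evaluate (6) at distance $L^{-2}$ from $\vartheta$ in the direction of $g$. Since $0\le J\le C$, this gives $|g|\le CL^3$.

Fix a unit vector $v$. Put $\theta_s=\vartheta+sv$, $F_{\mathcal I}(s)=Y_{\mathcal I}(\theta_s,\Lambda(\theta_s))$ and $r_n=L^{-7/4}n^{-1/2}$. The policy does not depend on $s$, and the states before $\tau$ are bounded. We may therefore differentiate the Gaussian densities under the integral. We prove by induction on $j$ that
$$|F_{\mathcal I}''(s)|\le C_1(j+1)L^{7/2}n\qquad\text{for }n=2^j,\ n\eta\le L,\ |s|\le r_n,\tag{8}$$
for all intervals of length $n$ and all histories.

*Consequences of (8).* Since $j+1\le L$, the right side of (8) is at most $L^{19/4}n$ for large $L$. Lemma III.2(c) gives $|F_{\mathcal I}(0)|\le CL$. At $s=\pm L^{-2}n^{-1/2}$, Lemma III.2(b) and (6) give
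$$F_{\mathcal I}(s)\ge-CL-nL^5s^2-n\eta\ge-CL .$$
Taylor's formula at these two points yields $|F_{\mathcal I}'(0)|\le CL^3\sqrt n$. Hence, for $|s|\le r_n$,
$$|F_{\mathcal I}'(s)|\le CL^3\sqrt n,\qquad |F_{\mathcal I}(s)|\le CL+CL^3\sqrt n\,|s|\le CL^{5/4}.\tag{9}$$
The constants in (9) do not depend on $C_1$. In particular, (8) implies (7).

*Base case.* Let $f_s$ be the transition density under $\theta_s$. Since $|z_{i-1}|^2\le CL$, we have $\int|\partial_sf_s|\le C\sqrt L$ and $\int|\partial_s^2f_s|\le CL$. For $|s|\le r_1$ we also have $|\Lambda(\theta_s)|\le CL^{5/4}$. Lemma III.2(a) now gives
$$|F_{\{i\}}''(s)|\le CL^{9/4}+C\sqrt L\,|g|\le CL^{7/2}.$$

*Inductive step.* Split an interval $\mathcal I$ of length $2n$ into halves $\mathcal I_1,\mathcal I_2$. With expectations under $\theta_s$ given $\mathcal F_{i-1}$,
$$F_{\mathcal I}(s)=F_{\mathcal I_1}(s)+\mathbb E\,F_{\mathcal I_2}(s).$$
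Define the stopped score
$$\Xi=\sum_{t\in\mathcal I_1}\mathbf 1_{t\le\tau}\,\partial_s\ln f_s(x_t\mid z_{t-1}).$$
Its terms are martingale differences. Lemma III.2(a) gives $\mathbb E\,\Xi^2\le CnL$ and $\mathbb E|\partial_s\Xi|\le CnL$. Since $F_{\mathcal I_2}$ vanishes after an abort,
$$F_{\mathcal I}''=F_{\mathcal I_1}''+\mathbb E\big[F_{\mathcal I_2}''+2\Xi F_{\mathcal I_2}'+(\Xi^2+\partial_s\Xi)F_{\mathcal I_2}\big].$$
For $|s|\le r_{2n}$, (8) and (9) bound this in absolute value by
$$2nC_1(j+1)L^{7/2}+CnL^{7/2}+CnL^{9/4}.$$
This is at most $2nC_1(j+2)L^{7/2}$ if $C_1$ is large enough. ∎

We next show that a bound like (6) holds near almost every plant. The proof adapts the sliding-paraboloid form of the Alexandrov–Bakelman–Pucci estimate [21].

**Theorem III.4.** *For large $L$ there is a compact set $Z_L\subset U$ with $\mathrm{vol}(U\setminus Z_L)\le CL^{-1/4}$ and the following property. For each $\zeta\in Z_L$ there is an affine function $\Lambda_\zeta$ such that*
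$$|J(\theta)-\Lambda_\zeta(\theta)|\le\tfrac12L^5|\theta-\zeta|^2+CL^{5/4}/T\qquad\text{for all }\theta\in U.\tag{10}$$
*Consequently, almost every point of $U$ lies in $Z_{2^k}$ for all large $k$.*

*Proof.* Put $M=L^5$. Let $U'$ be the concentric ball whose radius is smaller by $2/L$. For $y\in U'$, let $\vartheta$ minimize $J+\frac M2|\cdot-y|^2$ over $U$, and let $\phi(y)$ be the minimum value. Then $|\vartheta-y|^2\le C/M$. Condition (6) holds with $\eta=0$ and $g=M(y-\vartheta)$, and $|g|^2\le CM$.

Suppose $r=|\theta-\vartheta|\le L^{-7/4}$. Let $n$ be the largest power of two not exceeding $\min(T/2,\,L^{-7/2}r^{-2})$. By (7), Lemma III.2(b) and (3),
$$J(\theta)-\Lambda(\theta)\le CL^{5/4}/n\le CL^{19/4}r^2+CL^{5/4}/T .$$
For larger $r$ the same bound follows from $J(\theta)-\Lambda(\theta)\le C+CL^3r$. So, on $U$,
$$J\le\varphi_{y,\vartheta}:=\Lambda+\tfrac\kappa2|\cdot-\vartheta|^2+\eta_0,\qquad\kappa=CL^{19/4},\quad\eta_0=CL^{5/4}/T.$$

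The pairs $(y,\vartheta)$ form a compact set. Let $\tilde J$ be the minimum of all the paraboloids $\varphi_{y,\vartheta}$. It is continuous on $\mathbb R^\nu$ and bounded below by $-CM/\kappa$. For $y\in U'$, let $\zeta$ minimize $\tilde J+\frac M2|\cdot-y|^2$ over $\mathbb R^\nu$. Testing with $\vartheta$ gives
$$\tilde J(\zeta)+\tfrac M2|\zeta-y|^2\le\phi(y)+\eta_0.\tag{11}$$
Thus $|\zeta-y|^2\le C/\kappa$, and $\zeta\in U$. Let $Z_L$ be the compact set of all such $\zeta$.

Put $\Lambda_\zeta(\theta)=\tilde J(\zeta)+M\langle y-\zeta,\theta-\zeta\rangle$. A paraboloid that attains $\tilde J(\zeta)$ must have gradient $M(y-\zeta)$ at $\zeta$. Hence
$$\tilde J\le\Lambda_\zeta+\tfrac\kappa2|\cdot-\zeta|^2\qquad\text{on }\mathbb R^\nu.\tag{12}$$
Since $J\le\tilde J$ on $U$, this gives the upper bound in (10). The lower bound follows from (11) and $J\ge\phi(y)-\frac M2|\cdot-y|^2$.

It remains to bound the volume. Let $\psi=\tilde J+\frac M2|\cdot|^2$, and take two pairs $(\zeta,y)$ and $(\zeta',y')$. Minimality at $\zeta'$ and (12) give, for every $\theta\in\mathbb R^\nu$,
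$$\psi(\zeta')+M\langle y',\theta-\zeta'\rangle\le\psi(\theta)\le\psi(\zeta)+M\langle y,\theta-\zeta\rangle+\tfrac{M+\kappa}2|\theta-\zeta|^2 .$$
Set $\theta=\zeta+M(y'-y)/(M+\kappa)$, and add the inequality obtained by exchanging the pairs. The result is
$$M|y-y'|^2\le(M+\kappa)\langle y-y',\zeta-\zeta'\rangle .$$
So $\zeta\mapsto y$ is a well-defined $(1+\kappa/M)$-Lipschitz map of $Z_L$ onto $U'$. Therefore $\mathrm{vol}(U')\le(1+CL^{-1/4})^\nu\,\mathrm{vol}(Z_L)$. The last assertion follows from the Borel–Cantelli lemma. ∎

The remaining ingredient is identifiability. Call $\theta$ *exciting* if there is $\epsilon>0$ such that, for all $n\ge1/\epsilon$ and all policies started from $\mathcal N(0,W)$,
$$\mathbb E\sum_{t<n}d_t\le n(J+\epsilon)\quad\Longrightarrow\quad\mathbb E\sum_{t<n}z_tz_t^{\mathrm T}\succeq\epsilon nI .$$

**Proposition III.5.** *If $p\le m$, then almost every $\theta\in\mathcal P$ is exciting.*

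The proof is in Appendix A.

## IV. A universal adaptive algorithm

We first describe a *safe mode* that stabilizes every plant in $\mathcal P$. It searches through controllers, in the manner of [22].

List pairs $(K_i,R_i)$, $i\ge2$, of rational matrices with $\|K_i\|,\|R_i\|,\|R_i^{-1}\|\le i$. Arrange that every rational pair with invertible second entry occurs along an infinite arithmetic progression of indices. For example, assign pairs according to the power of two dividing $i$, and substitute $(0,I)$ when a norm is too large.

The safe mode starts at $i=2$. At each step the encoder sends $[x_t]$ and one further bit. From the second step on, this bit raises the index by one if
$$|R_ix_t|>(1-1/i)|R_ix_{t-1}|+i\sqrt L .$$
The controller then applies $u_t=K_i[x_t]+\varepsilon_t$, where $\varepsilon_t$ is a vector of independent random signs drawn from the dither.

**Lemma IV.1.** *Fix $\theta\in\mathcal P$. Put $\omega=1+\max_{t<T}|w_t|/\sqrt L$ and $\Omega=(C\omega)^{C\omega}$. If the safe mode starts at time $t_0$, then up to time $T$ its index is at most $C\omega$, and*
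$$|z_t|\le\Omega\big((1-1/\Omega)^{t-t_0}|x_{t_0}|+\sqrt L\big).$$
*Every moment of $\Omega$ is bounded uniformly in $L$.*

*Proof.* Some rational pair $(K',R)$ has $\|R(A+BK')R^{-1}\|<1$. At an index $i\ge C\omega$ that carries this pair, the test never fires. So the index stays below some $i_*\le C\omega$.

A run of $k$ transitions without a switch takes $|x|$ to at most $i^2(1-1/i)^k|x|+i^3\sqrt L$. A transition with a switch takes it to at most $Ci(|x|+\omega\sqrt L)$. Composing at most $2i_*$ such bounds gives the claim. Finally, for $r\ge C$,
$$\mathbb P(\omega>r)\le CTe^{-cr^2L}\le Ce^{-cr^2/2},$$
which bounds the moments. ∎

The universal policy runs in epochs. Epoch $k\ge1$ has $L=2^k$ and length $T=2^L$. Put $n_j=2^jL^6$. Each epoch proceeds as follows until its time is used up.

1. Run the safe mode for $2n_0$ steps. Call the last $n_0$ of them stage 0.
2. At the start of stage $j\ge1$, the encoder fits $(A,B)$ by least squares to the transitions of stage $j-1$. It estimates $W$ by the mean outer product of the residuals. It rounds all entries to multiples of $1/T$, obtaining $\vartheta_j=(A_j,B_j,W_j)$.
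3. If $\vartheta_j$ is undefined or outside $\mathcal P$, or if $\max(|\vartheta_j|,\|W_j^{-1}\|)>T$, a header announces an abort. Otherwise a header of $O(L)$ bits carries $\vartheta_j$, and stage $j$ consists of the first $n_j$ steps of $\pi_{\vartheta_j}$.
4. During stages $j\ge1$, the encoder also aborts if $|x_t|$, the norm of the proposed input, or the proposed packet length without headers exceeds $T$.
5. On any abort, apply a zero input. Then run the safe mode for the rest of the epoch.

This policy depends only on $m,p,Q,\Phi,\lambda$ and the convention.

**Theorem IV.2.** *Let $p\le m$, $Q\succ0$, $\Phi\succ0$ and $\lambda>0$, and fix either convention of Section II. For Lebesgue-almost every $\theta\in\mathcal P$ there is $C_\theta<\infty$ such that the universal policy satisfies*
$$\mathrm{Reg}_N(\theta)\le C_\theta\log^7N\qquad\text{for all }N\ge2 .$$

*Proof.* By Theorem III.4 and Proposition III.5, we may assume that $\theta$ is exciting, is interior to a small ball $U$, and lies in $Z_L$ for all late epochs.

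Condition on the past of an epoch. Let $x_{\rm in}$ and $x_{\rm out}$ be its initial and terminal states, and let $\mathrm{Cost}$ be its total cost. We will show that, for large $L$,
$$\mathbb E\,\mathrm{Cost}\le TJ(\theta)+C(L^7+|x_{\rm in}|^2),\qquad\mathbb E|x_{\rm out}|^2\le CL+\tfrac12|x_{\rm in}|^2.\tag{13}$$

*Step 1: crude bounds.* Steps 3 and 4 of the algorithm bound all signals outside the safe mode, up to the restart headers and the noise at an abort. With Lemma IV.1 this gives, in every epoch,
$$\|\mathrm{Cost}\|_2\le C(|x_{\rm in}|^2+T^3),\qquad\|x_{\rm out}\|_4\le CT+C|x_{\rm in}|/n_0.\tag{14}$$
The second bound uses $(1-1/\Omega)^n\le\Omega/n$. These bounds imply (13) when $|x_{\rm in}|>T^2$, so assume $|x_{\rm in}|\le T^2$.

The first $2n_0$ steps have expected cost at most $C(|x_{\rm in}|^2+L^7)$. With probability at least $1-T^{-19}$ we have $\omega\le C$. In that case the index is bounded and $|z_t|^2\le CL$ throughout stage 0. Choose the constant $b$ so that stage 1 then starts in $\mathcal X$.

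*Step 2: estimation.* Say that stage $j\ge1$ *starts well* if no abort has occurred, its initial state lies in $\mathcal X$, and
$$|\vartheta_j-\theta|^2\le C_2L/n_j.\tag{15}$$
In such a stage Lemma III.2(a) applies, so steps 3 and 4 of the algorithm cause no abort. With conditional probability at least $1-T^{-19}$, the stage has no abort at all and ends in $\mathcal X$.

Let $H_j=\sum z_tz_t^{\mathrm T}$, summed over stage $j$. We claim that
$$cn_jI\preceq H_j\preceq CLn_jI\tag{16}$$
with conditional probability at least $1-T^{-17}$, both in stage 0 and in any stage that starts well. The constants do not depend on $C_2$ once $L$ is large. Only the lower bound needs proof.

In stage 0, consider histories on which the index is bounded and $|z_{t-1}|^2\le CL$. Fix a unit vector $v=(\alpha,\beta)$. The random signs give $|v^{\mathrm T}z_t|\ge|\beta|/\sqrt p$ with probability at least $1/2$. If $|\beta|$ is below a small constant, then $v^{\mathrm T}z_t$ is within $C|\beta|$ of $(\alpha+K_i^{\mathrm T}\beta)^{\mathrm T}x_t$ for one of the two possible indices. Each of these is conditionally Gaussian with variance at least $c$. In both cases,
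$$\mathbb P(|v^{\mathrm T}z_t|\ge c\mid\mathcal F_{t-1})\ge\tfrac12 .$$
Truncate to $|w_{t-1}|\le C\sqrt L$ and apply Azuma's inequality entrywise. The deviation is $O(L^{3/2}\sqrt{n_0})=o(n_0)$, which proves (16).

In a later stage, take consecutive blocks $\mathcal I$ of length $L^2$. By (15), $|\vartheta_j-\theta|\le CL^{-5/2}$. Complete the policy after an abort as in Lemma III.2(b). By Lemma III.2(c) and (5), its conditional $d$-cost on a block is at most $L^2J(\theta)+O(L)$.

Shift the conditional mean of the block's first state to zero. This changes $(z_t)$ by a sequence of total squared norm $O(L)$. Since $\theta$ is exciting, on histories that have not aborted,
$$\mathbb E\Big[\sum_{t\in\mathcal I}z_tz_t^{\mathrm T}\mathbf 1_{t<\tau}\,\Big|\,\mathcal F_{i-1}\Big]\succeq\frac\epsilon3L^2I .$$
The block sums are bounded by $CL^3$. Azuma's inequality gives a deviation of $O(L^{5/2}\sqrt{n_j})$, which is $o(n_j)$ because $n_j\ge L^6$. This proves (16).

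We now use the self-normalized bound of [23, Theorem 1]. Suppose $z_t$ is $\mathcal F_t$-measurable, and $\xi_t$ is $\mathcal F_{t+1}$-measurable and conditionally $\sigma$-subgaussian given $\mathcal F_t$. Put $H=\sum z_tz_t^{\mathrm T}$. Then, with probability at least $1-\delta$,
$$\Big|\sum z_t\xi_t\Big|^2_{(I+H)^{-1}}\le2\sigma^2\ln\frac{\det(I+H)^{1/2}}\delta .$$
Apply this to each noise coordinate, with $\delta=T^{-20}$. By (16), the least-squares error $\Delta$ satisfies $\mathrm{Tr}(\Delta H_j\Delta^{\mathrm T})\le CL$, so $|\Delta|^2\le CL/n_j$. The covariance estimate equals
$$n_j^{-1}\Big(\sum w_tw_t^{\mathrm T}-\Delta H_j\Delta^{\mathrm T}\Big).$$
By Bernstein's inequality it is within $C\sqrt{L/n_j}$ of $W$, outside a further event of probability $T^{-20}$.

So (15) holds for the next stage if $C_2$ is large enough. There are at most $L$ stages. With probability at least $1-T^{-14}$, all stages $j\ge1$ start well, none aborts, and $x_{\rm out}\in\mathcal X$.

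*Step 3: the cost of a stage that starts well.* Put $r=|\vartheta_j-\theta|$. Take the affine function $\Lambda_\theta$ from (10), and set
$$\Lambda=\Lambda_\theta+J(\vartheta_j)-\Lambda_\theta(\vartheta_j).$$
Choose $C_3$ so that $\eta=C_3L^6/n_j$ is at least $2L^5r^2$ plus twice the additive error in (10). Applying (10) twice shows that (6) holds at $\vartheta_j$, and that $\Lambda(\theta)\le J(\theta)+\eta$. Also $\eta\le C_3\le L$.

Let $n$ be the largest power of two with $n\eta\le L$. Then $nr^2\le L^{-4}$ and $n\ge cn_j/L^5$. By Lemma III.3, $Y_{\mathcal I}(\theta,\Lambda(\theta))\le CL$ whenever $|\mathcal I|$ is a power of two not exceeding $n$.

The stage without its first step splits into $O(L^5)$ such intervals. The first step, including its headers, has expected cost $O(L)$. Hence the expected cost of the stage before any abort is at most
$$n_j(J(\theta)+\eta)+CL^6\le n_jJ(\theta)+CL^6 .$$
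Sum this over the stages. By (14) and Cauchy–Schwarz, the exceptional event of Step 2 contributes $O(T^{-3})$ to each expectation in (13). This proves (13).

*Step 4: all horizons.* The early epochs have finite cost by (14). Let $N_k$ be the end of epoch $k$, and write $L_k=2^k$. Iterating (13) gives $\mathbb E|x_{N_k}|^2\le CL_k$ and $\mathrm{Reg}_{N_k}\le CL_k^7$. For $N_{k-1}\le N<N_k$, (1) and Proposition II.1 give
$$\mathbb E\sum_{t=N}^{N_k-1}c_t\ge(N_k-N)J(\theta)-CL_k .$$
Therefore $\mathrm{Reg}_N\le CL_k^7$. Finally, $L_k=2L_{k-1}\le2\log N$. ∎

The theorem can be restated in terms of the rate-cost curve. Let $\mathcal L_\theta(\gamma)$ be the infimum of the long-run bitrate, under the chosen convention, over policies with long-run LQG cost at most $\gamma$.

**Corollary IV.3.** *Under the assumptions of Theorem IV.2, let $\gamma_N$ be the expected average LQG cost of the universal policy over $N$ steps. For almost every $\theta$,*
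$$\frac1N\,\mathbb E_\theta\sum_{t<N}\ell_t\le\mathcal L_\theta(\gamma_N)+\frac{C_\theta\log^7N}{\lambda N}.$$

*Proof.* For every $\gamma$ we have $J(\theta)\le\gamma+\lambda\mathcal L_\theta(\gamma)$. Take $\gamma=\gamma_N$. ∎

## V. Converse results

We now show that both $p\le m$ and $\lambda>0$ are needed. The perturbations are of the kind used for local minimax bounds in [7], [8]. We turn them into an almost-everywhere statement, so that the comparison with Theorem IV.2 is direct.

**Theorem V.1.** *Let $Q,\Phi\succ0$, and suppose that $p>m$ or $\lambda=0$. Then every policy satisfies*
$$\limsup_{N\to\infty}\mathrm{Reg}_N(\theta)/\sqrt N>0$$
*for almost every $\theta\in\mathcal P$ for which $A$ has spectral radius greater than one.*

*Proof.* Suppose not. By Egorov's theorem, there is a compact set $E$ of such plants, of positive measure, on which $\mathrm{Reg}_N\le o(\sqrt N)$ uniformly. We may take $E$ inside an arbitrarily small ball on which $B$ has full rank. Since $Q\succ0$, for each $\theta\in E$ every interval $[N,2N)$ contains a time $n$ with $\mathbb E_\theta|x_n|^2\le C$.

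Put $h=N^{-1/4}$. We use the following fact. If finitely many maps tend to the identity in $C^1$ as $h\to0$, then for small $h$ some $\theta\in E$ has all its images in $E$. This holds because the Jacobians tend to one, and the part of a shrinking neighborhood of $E$ that lies outside $E$ has vanishing volume.

*Case $p>m$, $\lambda>0$.* Change input coordinates so that $\Phi=I$. Let $\Pi$ be the orthogonal projection onto $\ker B$. Removing $\Pi u_t$ from the input leaves the states unchanged and saves $|\Pi u_t|^2$. Apply (1) and Proposition II.1 to this modified policy, at a time $n$ as above. This gives, uniformly on $E$,
$$\mathbb E_\theta\sum_{t<N}|\Pi u_t|^2=o(\sqrt N).\tag{17}$$

Choose a smooth unit vector $\beta(B)\in\ker B$. For each coordinate vector $e_i\in\mathbb R^m$, form $\theta_i$ by replacing $B$ with $B+he_i\beta^{\mathrm T}$. Pick $\theta\in E$ with all $\theta_i\in E$. The relative entropy of the trajectory law under $\theta$ with respect to that under $\theta_i$ is at most
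$$Ch^2\,\mathbb E_\theta\sum_{t<N}(\beta^{\mathrm T}u_t)^2=o(1).$$

The vector $\beta-hB^+e_i$ lies in the kernel of the perturbed matrix, where $B^+$ is the pseudoinverse. Apply (17) at $\theta_i$ and transfer it to $\theta$ by Pinsker's inequality. Combined with (17) at $\theta$, this gives $\sum_{t<N}((B^+e_i)^{\mathrm T}u_t)^2=o(N)$ in probability. The vectors $B^+e_i$ span $(\ker B)^\perp$. Hence $\sum_{t<N}|u_t|^2=o(N)$ in probability.

Let $f^*A=\mu f^*$ with $|f|=1$ and $|\mu|\ge1+c$. Then $|f^*(Ax+Bu)|^2\ge|f^*x|^2-C|u|^2$. Choose $n\in[N/2,N]$ with $\mathbb E_\theta|x_n|^2\le C$. Summing the recursion for $|f^*x_t|^2$ gives
$$|f^*x_n|^2+C\sum_{t<n}|u_t|^2\ge\sum_{t<n}|f^*w_t|^2+\mathcal M_n ,$$
where $\mathcal M_n$ is a martingale of variance $O(N)$. The right side exceeds $cN$ with probability tending to one. This is a contradiction.

*Case $\lambda=0$.* Arbitrarily fine quantization is free, so $J=\mathrm{Tr}(SW)$. By (1), uniformly on $E$,
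$$\mathbb E_\theta\sum_{t<N}|u_t-Kx_t|^2=o(\sqrt N).$$
Let $\theta'=(A-h\Delta K,\,B+h\Delta,\,W)$, and let $K'$ be its gain. Differentiate $S=Q+K^{\mathrm T}\Phi K+\bar A^{\mathrm T}S\bar A$ and $\Phi K+B^{\mathrm T}S\bar A=0$ at $h=0$. This gives $\dot S=0$ and $\dot K=-\Gamma^{-1}\Delta^{\mathrm T}S\bar A$. Since $\bar A=(I+B\Phi^{-1}B^{\mathrm T}S)^{-1}A\ne0$, we can fix $\Delta$ so that $\|K'-K\|\ge ch$ on the ball.

Pick $\theta$ with $\theta,\theta'\in E$. The relative entropy is again $o(1)$. As before, $\sum_{t<N}|(K'-K)x_t|^2=o(\sqrt N)$ in probability. But each $x_t$ with $t\ge1$ contains fresh nondegenerate Gaussian noise. So this sum exceeds $ch^2N=c\sqrt N$ with probability tending to one, a contradiction. ∎

## VI. Conclusions

When bits have a price, and there are no more inputs than states, the quantization error of a near-optimal code generically supplies enough excitation to learn the plant. An escape symbol makes such a code insensitive to the remaining model error. Together these facts give polylogarithmic regret against an optimum that we cannot write down.

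The result has limits. The constant depends on the plant, and we do not claim that the exponent 7 is optimal. The operating point is set by the price $\lambda$, not by a prescribed LQG cost. We have not addressed how to compute the codes $\sigma_n$. Finally, the proof does not cover the prefix-free benchmark that also allows complete finite codebooks, because Lemma III.1 fails for them. The minimum bitrate in that model lies between those of our two conventions, and within one bit per step of our prefix-free one.

## Appendix A: Near-optimal codes excite almost every plant

We prove Proposition III.5. Linear changes of the state and input coordinates preserve the exciting property, and they carry any pair of positive definite weights to any other. By Fubini's theorem, it therefore suffices to prove the claim for almost every $(\theta,Q,\Phi)$. The function $J$ is continuous in all these variables. For the weights, this holds because a relative change of $\epsilon$ in them changes every cost by a relative amount of at most $\epsilon$.

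On $\{\det A\ne0\}$ we use the coordinates $(A,W,K,\Gamma,S)$. This change of variables is a diffeomorphism onto an open set, with inverse
$$B=-S^{-1}A^{-\mathrm T}K^{\mathrm T}\Gamma,\qquad\Phi=\Gamma-B^{\mathrm T}SB,\qquad Q=S-A^{\mathrm T}SA+K^{\mathrm T}\Gamma K .$$
Varying $S$ will change the closed loop while leaving the coding problem fixed.

*Limits of near-optimal policies.* Call a sequence of $n$-step policies, started from $\mathcal N(0,W)$ and with $n\to\infty$, *optimizing* if $n^{-1}\mathbb E\sum_{t<n}d_t\to J$. A plant that is not exciting has an optimizing sequence whose averaged second moment of $z_t$ tends to a singular matrix.

For an optimizing sequence, Proposition II.1 gives $\max_t\mathbb Ed_t=o(n)$. By (2), $\max_{t\le n}\mathbb E|x_t|^2=o(n)$ and $\sum_t\mathbb E|z_t|^2=O(n)$. Put $\hat x_t=\mathbb E[x_t\mid q^t,\delta^t]$ and $e_t=x_t-\hat x_t$. Along a subsequence, the time averages of $\mathbb E\hat x_t\hat x_t^{\mathrm T}$ and $\mathbb Ee_te_t^{\mathrm T}$ converge to matrices $\hat X$ and $P$. These limits are bounded locally uniformly in the parameters.

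We use the standard reduction to an uncontrolled source; see [4]. Both ends know the past inputs. So the messages can be regarded as functions of the dither and of the process $\xi_{t+1}=A\xi_t+w_t$, $\xi_0=x_0$. Then $e_t=\xi_t-\mathbb E[\xi_t\mid q^t,\delta^t]$ depends only on $(A,W)$ and this message rule. Moreover,
$$\mathbb Ed_t=\mathrm{Tr}(SW)+\mathbb E|Ke_t|_\Gamma^2+\mathbb E|u_t-K\hat x_t|_\Gamma^2+\lambda\mathbb E\ell_t .$$
The third term can be made zero without changing the message rule. Hence its time average vanishes along an optimizing sequence. It also follows that $J_0=J-\mathrm{Tr}(SW)$ depends only on $(A,W,K,\Gamma)$.

Now $x_{t+1}=\bar A\hat x_t+Ae_t+B(u_t-K\hat x_t)+w_t$. Averaging second moments gives
$$\hat X=\bar A\hat X\bar A^{\mathrm T}+\Sigma,\qquad\Sigma=APA^{\mathrm T}+W-P\succeq0.\tag{18}$$
Here $\Sigma\succeq0$ because a new message cannot increase the error covariance. The time average of $\mathbb E(\alpha^{\mathrm T}x_t+\beta^{\mathrm T}u_t)^2$ tends to
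$$|\alpha|_P^2+|\alpha+K^{\mathrm T}\beta|^2_{\hat X}.\tag{19}$$

We have $P\succ0$. Indeed, given $(\mathcal F_{t-1},\delta_t)$, the state $x_t$ is Gaussian with covariance $W$, and $\hat x_t$ takes fewer than $2^{k+1}$ values on $\{\ell_t\le k\}$. So, for unit $\alpha$,
$$\mathbb P(|\alpha^{\mathrm T}e_t|\le r)\le C2^kr+\mathbb E\ell_t/k .$$
The time average of the right side is below $1/2$ if $k$ is large and then $r$ is small. By (19), the plant is therefore exciting provided that $\Upsilon=K\hat XK^{\mathrm T}$ is nonsingular for every such limit.

*The matrix $\Upsilon$ is almost everywhere unique.* Reusing the same messages for a nearby gain $K'$ gives
$$J_0(K')\le J_0(K)+\mathrm{Tr}\big((K'^{\mathrm T}\Gamma K'-K^{\mathrm T}\Gamma K)P\big).$$
So $J_0$ is locally Lipschitz in $K$, and hence differentiable in $K$ almost everywhere. At such points $2\Gamma KP=\nabla_KJ_0$ for every limit $P$.

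By (18), $X=\hat X+P$ solves
$$X=\bar AX\bar A^{\mathrm T}+W+APA^{\mathrm T}-\bar AP\bar A^{\mathrm T}.$$
The last difference depends on $P$ only through $KP$. Therefore $\Upsilon=KXK^{\mathrm T}-KPK^{\mathrm T}$ is determined by $\nabla_KJ_0$ and the parameters. In particular it is a Borel function of the parameters, so Fubini's theorem applies to the set where it is singular.

Fix $(A,W,K,\Gamma)$ outside a null set, so that the following hold:

- $\nabla_KJ_0$ exists;
- $K$ has rank $p$, which is possible because $p\le m$;
- $A$ has distinct eigenvalues and no eigenvector in $\ker K$.

Fix one optimizing sequence of message rules, with limit $P$. With $u_t=K\hat x_t$ it is optimizing for every admissible $S$, with the same $P$ and $\Sigma$. It remains to show that $\hat X\succ0$ for almost every $S$.

*The matrix $\Sigma$ is not zero.* Otherwise $P=APA^{\mathrm T}+W$, so $A$ is stable and $P$ is the stationary covariance of $\xi_t$. Then
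$$J_0\ge\mathrm{Tr}(K^{\mathrm T}\Gamma KP)+\lambda\ell_{\min},$$
where $\ell_{\min}$ is $1$ for prefix-free codes and $0$ for one-to-one codes.

The following rule does strictly better. Send a word of length $\ell_{\min}+1$ when the first coordinate of $\Gamma^{1/2}K\xi_t$ exceeds $\sqrt{2\lambda}$, and a shortest word otherwise. On that event, estimating the coordinate by $\sqrt{2\lambda}$ instead of $0$ saves at least $2\lambda$ and costs $\lambda$. The event has probability bounded away from zero. This is a contradiction.

*Genericity in $S$.* Take $v\ne0$ in the range of $\Sigma$. By (18), $\hat X\succ0$ whenever
$$\det[v,\bar Av,\dots,\bar A^{m-1}v]\ne0 .$$
We have $\bar A=A-S^{-1}\Psi$, where $\Psi=A^{-\mathrm T}K^{\mathrm T}\Gamma K$. So this determinant is a polynomial in the symmetric matrix $S^{-1}$. We show that the polynomial is not identically zero.

Evaluate it at $-s\,yy^{\mathrm T}$ with $s\ne0$. Then $\bar A=A+s\,yf^{\mathrm T}$, where $f^{\mathrm T}=y^{\mathrm T}\Psi$. No eigenvector of $A$ lies in $\ker\Psi$. So, for generic real $y$, the pair $(A,y)$ is controllable and $(f^{\mathrm T},A)$ is observable.

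Let $w^{\mathrm T}\bar A=\mu w^{\mathrm T}$ with $w\ne0$. Then
$$w^{\mathrm T}(\mu I-A)=s(w^{\mathrm T}y)f^{\mathrm T}.$$
Controllability gives $w^{\mathrm T}y\ne0$. Observability then shows that $\mu$ is not an eigenvalue of $A$. Hence $w^{\mathrm T}$ is proportional to $f^{\mathrm T}(\mu I-A)^{-1}$, and $s\,f^{\mathrm T}(\mu I-A)^{-1}y=1$.

If $w^{\mathrm T}v=0$, then $\mu$ is a zero of $f^{\mathrm T}(\mu I-A)^{-1}v$. By observability this rational function is not identically zero. It therefore has finitely many zeros, and each is compatible with at most one $s$. For every other $s\ne0$, the Hautus test shows that the determinant is nonzero.

Thus $\hat X\succ0$, and so $\Upsilon\succ0$, for almost every $S$. ∎
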